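# EXACT CONVERGENCE CONDITIONS FOR SCALE-INVARIANT SGD WITH WEIGHT DECAY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a normalized network, learning rate and weight decay act on the predictor through a single sequence, the cumulative forcing $Q_t$. We determine exactly which sequences guarantee convergence of SGD, with no regularity assumption on the schedule. Suppose the stochastic gradients have bounded conditional $p$-th moments, where $2\le p\le\infty$. For any number of scale-invariant blocks, the loss converges almost surely to a critical value on every tame $C^2$ objective if and only if $Q\in\ell^p\setminus\ell^1$. On finite datasets, the condition says that $Q_t$ is bounded and has infinite sum. Convergence of the gradient on all smooth objectives depends on the architecture. With one block the condition is the same, while with two or more it is $Q\in\ell^2\setminus\ell^1$, even for bounded noise. For learning rate $c/(t+\tau)$ and constant decay $\lambda$, the loss is guaranteed to converge on finite data exactly when $c\lambda\le1/2$. Above this value, a fixed two-sample problem fails almost surely from almost every initialization. The sufficiency proof is an induction over subsets of blocks, and it allows random, arbitrarily separated time scales.

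## 1 INTRODUCTION

The Robbins–Monro conditions tell us which learning rates are safe for ordinary SGD. They do not apply directly to a normalized network, where the step taken by a weight vector's direction is the learning rate divided by its squared norm. Gradients increase this norm and weight decay reduces it. Each normalized block therefore has its own random step size.

The schedule enters these steps through the directional forcing $B_t$ (Amin et al., 2026) and its running product,

$$
B_t=\frac{\eta_{t+1}}{\eta_ta_ta_{t+1}},\qquad a_t=1-\eta_t\lambda_t>0,\qquad Q_t=\prod_{j<t}B_j. \tag{1}
$$

When $\sum_t(\eta_t\lambda_t)^2<\infty$, we have $Q_t\asymp\eta_t\exp(2\sum_{j<t}\eta_j\lambda_j)$. Our starting point is *Reachability and Control of Directional Steps in Scale-Invariant SGD* (Anonymous, 2027). It proves almost-sure stationarity for one block when $Q_t\sim Kt^{-\beta}$ with $1/2<\beta\le1$. For $\eta_t=c/(t+\tau)$ and constant decay, this is the range $c\lambda<1/4$. At $c\lambda=1/4$ the effective steps can stop being square-summable, and the argument ends.

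That result leaves open whether training can actually fail beyond this boundary, what happens for schedules that are not power laws, and what happens in networks with many blocks. We answer these questions with necessary and sufficient conditions:

- **An exact condition for the loss.** For any number of blocks, convergence to a critical value is guaranteed exactly when $Q\in\ell^p\setminus\ell^1$ (Theorem 1). We assume no lower bound on the noise, no small initial step, and no relation between block norms.
- **A dichotomy for the gradient.** The same condition characterizes stationarity for one block. A second block changes it to $Q\in\ell^2\setminus\ell^1$ (Theorem 2).
- **Sharp decay thresholds.** For harmonic learning rates on finite data, the threshold for the loss is $c\lambda=1/2$. The value $1/4$ is the exact threshold for two other guarantees (Corollary 1).
- **Typical failure above the threshold.** One two-sample problem defeats every eventually nondecreasing unbounded $Q$, however slowly it grows (Theorem 3).

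## 2 Related work

Li & Arora (2020) showed that weight decay can be traded for an increasing learning rate, which is $Q_t$ up to a constant. Arora et al. (2019) bound the best gradient norm without decay, and Li et al. (2022) give best-iterate and averaged bounds at constant $\eta\lambda$. Non-convergence and periodic destabilization at constant $\eta\lambda$ are studied by Li & Arora (2020) and Lobacheva et al. (2021). Apte (2026) gives sufficient Robbins–Monro conditions for the scaled decay $\lambda_t\propto\eta_t$ of Defazio (2025), without using scale invariance. The closest result to ours is Theorem 3(iii) of Anonymous (2027), from which we take the variable $Y=Q/\Phi$ and the descent inequality on the sphere.

The norm recursion resembles WNGrad (Wu et al., 2018) and AdaGrad-Norm. Almost-sure stationarity is known for square-summable AdaGrad variants (Li & Orabona, 2019) and for AdaGrad-Norm (Jin et al., 2024). The latter is the analogue of our special case of one block, constant $Q$, and bounded noise.

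Our proof builds on the ODE method (Ljung, 1978; Benaïm, 1999). Its classical two-time-scale version assumes a fixed order of scales and a unique stable fast equilibrium (Borkar, 1997), and neither is available here. We use stratified chain rules instead (Bolte et al., 2007; Davis et al., 2020; Bolte & Pauwels, 2021). The fields in Appendix B are a nested version of the parametric optimality formula of Pauwels (2023), with partial critical points in place of maximizers. Testing them on definable curves is an idea from that work. The spiral in Appendix E adapts the Mexican hat (Absil et al., 2005), which Besançon & Le (2026) use to show that AdaGrad iterates need not converge.

## 3 Directional dynamics with several blocks

**State equations.** Let $w=(w^1,\dots,w^m)$, and suppose each sample loss is unchanged when any one block is multiplied by a positive number. SGD performs $w_{t+1}=a_tw_t-\eta_t\nabla\ell_t(w_t)$ with a deterministic schedule. The directions $u^i=w^i/\|w^i\|$ form a point $u$ in a product of spheres $\mathcal M\subset\mathbb R^D$. Set

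$$
\bar g_t=\nabla\ell_t(u_t),\qquad U_{i,t}=\|\bar g^i_t\|^2,\qquad \Phi_{i,t}=\frac{\eta_t}{a_t\|w_t^i\|^2},\qquad Y_{i,t}=\frac{Q_t}{\Phi_{i,t}}.
$$

Scale invariance gives $\bar g^i_t\perp u^i_t$ and $w^i_{t+1}=a_t\|w^i_t\|(u^i_t-\Phi_{i,t}\bar g^i_t)$. Hence

$$
u^i_{t+1}=\frac{u^i_t-\Phi_{i,t}\bar g^i_t}{\sqrt{1+\Phi_{i,t}^2U_{i,t}}},\qquad Y_{i,t+1}=Y_{i,t}(1+\Phi_{i,t}^2U_{i,t}),\qquad \Phi_{i,t}=\frac{Q_t}{Y_{i,t}}. \tag{2}
$$

Every positive sequence with $Q_0=1$ is realized by some schedule, for example $\eta_t=Q_t$ and $\lambda_t=0$.

**Problem classes.** Let $\mathbb E_t$ denote expectation given the history $\mathcal F_t$ before step $t$. For $p\in[2,\infty]$, a *$p$-problem* consists of block dimensions, an objective $f\in C^2(\mathcal M)$ with $g=\operatorname{grad}f$, an initial state $(u_0,Y_0)$, and adapted tangent vectors $\bar g_t$ such that

$$
\mathbb E_t\bar g_t=g(u_t),\qquad \mathbb E_t\|\bar g_t\|^p\le M^p \tag{3}
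$$

for some constant $M$. For $p=\infty$, the second condition means $\|\bar g_t\|\le M$. Independent minibatches from a finite set of smooth sample losses satisfy it with $p=\infty$. The stationarity theorem of Anonymous (2027) has $m=1$ and $p=2$.

A problem is *smooth* if $f\in C^\infty$. It is *tame* if $f$ is definable in an o-minimal expansion of the real field. Tame objectives include all real-analytic functions on $\mathcal M$, and all $C^2$ functions built from finitely many arithmetic operations, roots, exponentials, and logarithms (van den Dries & Miller, 1996). This covers weight-normalized networks with the usual smooth activations and losses, when all trained parameters are normalized.

## 4 Which forcing sequences make the loss converge

We ask for a guarantee that depends only on the schedule and holds for every objective and initial state in the class.

**Theorem 1** (Exact condition for the loss). *Fix $m\ge1$, $p\in[2,\infty]$, and a schedule. The following are equivalent.*

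1. *In every tame $p$-problem with $m$ blocks, $f(u_t)$ converges almost surely to a critical value of $f$.*
2. *$Q\in\ell^p\setminus\ell^1$.*

*For $p=\infty$ the condition is*

$$
\sup_tQ_t<\infty,\qquad \sum_tQ_t=\infty, \tag{4}
$$

*and it is necessary even for full-batch gradient descent on polynomials on the circle.*

Bounded gradient noise therefore imposes no condition on the schedule beyond what gradient descent already requires. In particular, any constant learning rate without decay is admissible.

**Why square-summability is unnecessary.** The second-order error $\sum_t\Phi_t^2U_t$ of a block behaves like $\log Y_t$ and may diverge. With one further factor $1/Y_t$, however, it is controlled by a telescoping sum. Appendix A uses this to show that each block follows its mean gradient over bounded stretches of its own effective time.

**Why several blocks need a new argument.** The effective times of different blocks can be incomparable. While a slow block moves a bounded distance, a fast block can accumulate unbounded second-order error, wander along a set of partial critical points, and jump between such sets. The order of the blocks can also change infinitely often.

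For each set $S$ of fast blocks, Appendix B constructs a set $D_S$ of averaged gradients that the remaining blocks can experience at a given loss level. Tameness gives these sets a chain rule. Appendix C then shows, by induction on $S$, that the loss cannot rise by a fixed amount over any late time interval.

**Why the condition is necessary.** If $Q\in\ell^1$, the direction can stop short of a critical point. If $Q$ is unbounded, an orbit of $\frac13\cos3x$ can wait near a maximum until a large value of $Q$ throws it to the next maximum. If $Q$ is bounded but not in $\ell^p$, rare large gradients can cause infinitely many large turns. Appendix D gives the three constructions.

## 5 How the number of blocks controls stationarity

A critical level of $f$ can contain noncritical points, so convergence of the loss does not imply that the gradient vanishes. The exact condition for this stronger conclusion depends on $m$.

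**Theorem 2** (Exact condition for the gradient). *Fix $m\ge1$, $p\in[2,\infty]$, and a schedule. Then $\|\operatorname{grad}f(u_t)\|\to0$ almost surely in every smooth $p$-problem with $m$ blocks if and only if*

$$
Q\in\begin{cases}\ell^p\setminus\ell^1,&m=1,\\ \ell^2\setminus\ell^1,&m\ge2.\end{cases} \tag{5}
$$

*If $Q\in\ell^\infty\setminus\ell^2$ and $\delta>0$, there is a problem with four smooth sample losses on $\mathbb S^2\times\mathbb S^2$ for which $\limsup_t\|\operatorname{grad}f(u_t)\|\ge1$ with probability at least $1-\delta$.*

When $\sum_tQ_t^2=\infty$, noise can make one block infinitely slower than another. In our example the fast block repeatedly crosses a region where the slow block has a gradient of order one. Each crossing ends before the slow block can respond. Appendices C.3, D, and E give the proof.

**Corollary 1** (Sharp thresholds for harmonic learning rates). *Let $\eta_t=c/(t+\tau)$ and $\lambda_t=\lambda\ge0$, with $c>0$ and $\tau>c\lambda$. The guarantees of Theorems 1 and 2 hold exactly in the following ranges.*

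| Stochastic gradients | Loss, any $m$ | Gradient, $m=1$ | Gradient, $m\ge2$ |
|---|---|---|---|
| Bounded, or finite data | $c\lambda\le\frac12$ | $c\lambda\le\frac12$ | $c\lambda<\frac14$ |
| $p$-th moment, $2\le p<\infty$ | $c\lambda<\frac12-\frac1{2p}$ | $c\lambda<\frac12-\frac1{2p}$ | $c\lambda<\frac14$ |

*Proof.* Here $Q_t\asymp t^{-(1-2c\lambda)}$, which is never summable. Apply the two theorems. □

For persistent noise, Anonymous (2027) finds $\Phi_t\asymp t^{-1/2}$ throughout $c\lambda>1/4$. The threshold $1/2$ is invisible in those asymptotics, because it comes from problems whose gradient energy can vanish.

Other schedules are equally easy to test. With constant $\lambda>0$, every learning rate $\eta_t\asymp t^{-\alpha}$ with $0\le\alpha<1$ violates (4). With $\eta_t=c/\sqrt{t+\tau}$ and scaled decay $\lambda_t=\kappa\eta_t\ge0$, we get $Q_t\asymp t^{2\kappa c^2-1/2}$, so (4) holds exactly when $\kappa c^2\le1/4$.

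## 6 An alignment benchmark beyond the threshold

To handle arbitrary unbounded sequences, Theorem 1 chooses the initial direction adversarially. For eventually monotone sequences, failure can be typical. We show this on the alignment objective of Anonymous (2027), with two differently weighted samples.

**Theorem 3** (Almost-sure failure). *On $\mathbb S^1$, let $\ell_t(u)=k_t(1-\langle u,u_*\rangle)$, where the $k_t$ are independent and uniform on $\{1,3\}$. There is an absolute constant $\varepsilon_0>0$ with the following property. If $Q$ is eventually nondecreasing and unbounded, then for every initial norm and all but countably many initial directions,*

$$
\limsup_t\|\operatorname{grad}f(u_t)\|\ge\varepsilon_0\qquad\text{almost surely}.
$$

*In particular, the loss does not converge to a critical value.*

The theorem applies to every harmonic schedule with $c\lambda>1/2$. Near $u_*$, steps $\Phi\in(0.8,1)$ contract the error in mean but expand it in mean square. Appendix F uses this overlap to show that small oscillations cannot supply the norm growth needed to offset an unbounded $Q$.

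**Discussion and conclusion.** Membership of $Q$ in $\ell^p\setminus\ell^1$ plays the role of the Robbins–Monro conditions for scale-invariant SGD, and it is also necessary. The results are asymptotic and do not assert that $u_t$ itself converges. They do not cover momentum, nonsmooth activations, or parameters without scale symmetry. The lower bound for finite $p$ uses history-dependent noise, as (3) permits. The two-block example is not tame, and we leave open whether tameness restores gradient convergence for several blocks when $Q\in\ell^p\setminus\ell^2$.

## A EACH BLOCK TRACKS ITS MEAN GRADIENT

In Appendices A–C, assume $Q\in\ell^p\setminus\ell^1$. Throughout, $\bar Q=\sup_tQ_t$, and $C$ denotes a deterministic constant that may change between lines. We use three standard facts (Williams, 1991, Chapter 12; Robbins & Siegmund, 1971), each valid almost surely.

- **(M1)** For nonnegative $\mathcal F_{t+1}$-measurable $X_t$, finiteness of $\sum\mathbb E_tX_t$ implies finiteness of $\sum X_t$. For indicators the converse also holds.
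- **(M2)** If nonnegative adapted sequences satisfy $\mathbb E_tV_{t+1}\le V_t-G_t+H_t$ and $\sum H_t<\infty$, then $V_t$ converges and $\sum G_t<\infty$.
- **(M3)** A square-integrable martingale with predictable variation $V_t$ is $O(1)+o(V_t)$.

Put $s_t=\sum_{j<t}Q_j$, which tends to infinity. For $s\in[s_t,s_{t+1})$, define $u(s)=u_t$ and $Y_i(s)=Y_{i,t}$. The *clock* of block $i$ on an interval $I$ is

$$
T_i(I)=\int_I\frac{ds}{Y_i(s)}.
$$

A *window sequence* is a sequence of intervals $I_n=[b_n,e_n]$ with $b_n<e_n$ and $b_n\to\infty$.

### A.1 Tracking over bounded clocks

**Lemma 1** (Tracking). *Almost surely, every block satisfies $T_i([0,\infty))=\infty$ and $\Phi_{i,t}\bar g_t^i\to0$. Moreover, simultaneously for all window sequences with $\sup_nT_i(I_n)<\infty$,*

$$
\frac{Y_i(e_n)}{Y_i(b_n)}\to1,\qquad u^i(e_n)-u^i(b_n)+\int_{I_n}\frac{g^i(u(s))}{Y_i(s)}\,ds\to0. \tag{6}
$$

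*Proof.* Drop the block index and write $g_t=g^i(u_t)$. On the event $\sum\Phi_t<\infty$, (M1) gives $\sum\Phi_t^2U_t<\infty$. Then $Y_t$ is bounded, so $\sum Q_t<\infty$, a contradiction. The total clock is therefore infinite.

*Truncation.* Let $K=1+\bar QM$ and $h_t=\bar g_t\mathbf 1\{Q_t\|\bar g_t\|\le K\}$. If $p=\infty$, then $h_t=\bar g_t$. If $p<\infty$, then

$$
\sum_t\Pr(h_t\ne\bar g_t)\le\sum_t(MQ_t/K)^p<\infty,\qquad \|\mathbb E_th_t-g_t\|\le M^2Q_t/K\to0.
$$

In both cases $h_t=\bar g_t$ eventually, and the bias tends to zero.

Set $A_t=\Phi_t^2\|h_t\|^2\le K^2/Y_t^2$ and $\sigma_t=\mathbb E_tA_t\le M^2\Phi_t^2$. Since $Y_{t+1}\ge Y_t(1+A_t)$,

$$
\frac{A_t}{Y_t}\le\Big(1+\frac{K^2}{Y_0^2}\Big)\Big(\frac1{Y_t}-\frac1{Y_{t+1}}\Big).
$$

Summing and taking expectations gives

$$
\sum_t\sigma_t/Y_t<\infty\quad\text{almost surely}. \tag{7}
$$

*Averaged noise.* Let $X_t=(\Phi_th_t,A_t)$ and $d_t=X_t-\mathbb E_tX_t$. Then $\mathbb E_t\|d_t\|^2\le C\sigma_t$ and $\|d_t\|\le C/Y_t$. Define

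$$
\alpha_t=\Phi_tY_0/\bar Q\in(0,1],\qquad Z_0=0,\qquad Z_{t+1}=(1-\alpha_t)Z_t+d_t.
$$

The inequality $\|z+d\|^4\le\|z\|^4+4\|z\|^2\langle z,d\rangle+8\|z\|^2\|d\|^2+3\|d\|^4$ yields

$$
\begin{aligned}
\mathbb E_t\|Z_{t+1}\|^4&\le(1-\alpha_t)\|Z_t\|^4+C\sigma_t\|Z_t\|^2+C\sigma_t/Y_t^2\\
&\le(1-\alpha_t/2)\|Z_t\|^4+C\sigma_t/Y_t.
\end{aligned}
$$

The second line uses Young's inequality and $\sigma_t^2/\alpha_t\le C\sigma_t\Phi_t\le C\sigma_t/Y_t$. By (7), (M2), and $\sum\alpha_t=\infty$, we obtain $Z_t\to0$.

*Sums over windows.* Fix a path on which these conclusions hold. Consider index ranges $k\le j<l$ with $k\to\infty$ and $\sum\Phi_j$ bounded. On them,

$$
\sum_jd_j=Z_l-Z_k+\sum_j\alpha_jZ_j\to0.
$$

Also $\sum_j\sigma_j\to0$. If $Y_t$ is bounded, this follows from (7). Otherwise $\Phi_t\to0$, and it follows from $\sigma_j\le M^2\Phi_j^2$. The two components of $d_j$ now give

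$$
\sum_j\Phi_j^2U_j\to0,\qquad\sum_j\Phi_j(\bar g_j-g_j)\to0. \tag{8}
$$

Single indices are admissible ranges, so $\Phi_t\bar g_t\to0$ and $\Phi_tg_t\to0$. The normalization in (2) changes a step by at most $\Phi_j^2U_j/2$. Thus (8) proves (6) for windows made of whole steps. Partial steps at the two ends are negligible because $\Phi_tg_t\to0$. □

The rest of the argument concerns one path satisfying Lemma 1, except for one use of (M3) in Appendix C.2.

### A.2 Speeds

The *speed* of block $i$ along a window sequence is

$$
\rho_i=\lim_n|I_n|/Y_i(e_n)\in[0,\infty].
$$

We pass to subsequences whenever needed to make these limits exist. The *fast set* is $\{i:\rho_i=\infty\}$. Write $\hat u_n(r)=u(b_n+r|I_n|)$ for $r\in[0,1]$.

**Lemma 2** (Finite speed). *Every block has $Y_i(s)=o(s)$. If $\rho_i<\infty$, then $Y_i(e_n)/Y_i(b_n)\to1$ and, uniformly in $r$,*

$$
\hat u_n^i(r)=\hat u_n^i(0)-\rho_i\int_0^rg^i(\hat u_n(r'))\,dr'+o(1). \tag{9}
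$$

*Proof.* Let $e_n\to\infty$ and $\Lambda>0$. The total clock is infinite, so there are $b_n'\to\infty$ with $T_i([b_n',e_n])=\Lambda$. By (6), $(e_n-b_n')/Y_i(e_n)\to\Lambda$. Since $\Lambda$ is arbitrary, $Y_i(s)=o(s)$.

If $\rho_i<\Lambda$, then eventually $I_n\subset[b_n',e_n]$. Hence (6) applies to $I_n$ and to every sequence of its subwindows, which proves the remaining claims. □

## B AVERAGED GRADIENTS AND THEIR CHAIN RULE

Assume $f$ is tame. We use the following properties of definable sets (van den Dries & Miller, 1996).

- First-order formulas in definable sets define definable sets. A definable subset of $\mathbb R$ is a finite union of points and intervals.
- A definable family of nonempty sets has a definable selection.
- A definable set splits into finitely many cells, compatibly with given definable subsets, so that given definable functions are $C^1$ on each cell. A cell is a $C^1$ submanifold with one definable chart. In particular, a definable subset of $\mathbb R^D\times\mathbb R$ with finite fibers is a finite union of $C^1$ graphs over cells.

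For $S\subseteq\{1,\dots,m\}$, let $\pi_S$ be the orthogonal projection of $\mathbb R^D$ that sets the blocks in $S$ to zero. Let $D_\emptyset(x,c)=\{g(x)\}$ if $x\in\mathcal M$ and $f(x)=c$, and let it be empty otherwise. For nonempty $S$, define recursively

$$
D_S(x,c)=\operatorname{conv}\big\{v:\ \pi_Sv=v,\ v\in D_R(x',c)\text{ for some }R\subsetneq S\text{ and some }x'\text{ with }\pi_Sx'=x\big\}. \tag{10}
$$

By Carathéodory's theorem, each $D_S$ has a compact definable graph. Every $v\in D_S(x,c)$ vanishes on the blocks in $S$.

**Lemma 3** (Chain rule with downward jumps). *For every $S$, the following hold.*

1. *For each $x$, only finitely many $c$ have $D_S(x,c)\ne\emptyset$.*
2. *Let $x:[0,1]\to\mathbb R^D$ be Lipschitz and let $v$ be bounded and measurable. Let $c:[0,1]\to\mathbb R$ have one-sided limits satisfying $c(r-)\ge c(r)\ge c(r+)$. Suppose $D_S(x(r),c(r))$ is nonempty for all but countably many $r$, and contains $v(r)$ for almost every $r$. Then*
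$$
c(1)-c(0)\le\int_0^1\langle v,\dot x\rangle\,dr.
$$

*Proof. Definable curves.* We first show that every definable curve $(x,c,v)(r)$ in the graph of $D_S$ satisfies

$$
\dot c=\langle v,\dot x\rangle\quad\text{except at finitely many }r. \tag{11}
$$

For $S=\emptyset$ this is the usual chain rule. Otherwise, select definably a convex combination $v=\sum_{k=0}^D\mu_kv_k$ with $v_k=\pi_Sv_k\in D_{R_k}(x_k',c)$ and $\pi_Sx_k'=x$. Outside a finite set, these functions are $C^1$ and the $R_k$ are locally constant. Induction gives $\dot c=\langle v_k,\dot x_k'\rangle=\langle v_k,\dot x\rangle$ for each $k$. Averaging proves (11).

If the set in part 1 were infinite, it would contain an interval. A definable selection over that interval would violate (11), with $\dot x=0$ and $\dot c=1$.

*Stratification.* By part 1, the set $\{(x,c):D_S(x,c)\ne\emptyset\}$ is a finite union of graphs of $C^1$ functions $\varphi$ over cells $N$. We may arrange that

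$$
d\varphi(x)\xi=\langle v,\xi\rangle\quad\text{for all }x\in N,\ \xi\in T_xN,\ v\in D_S(x,\varphi(x)). \tag{12}
$$

Indeed, the points of $N$ where (12) fails form a definable set. If it had interior in $N$, we could select a violating $v$ definably and continuously on an open subset. A coordinate curve would then contradict (11). The failure set therefore has smaller dimension. Subdivide $N$ accordingly and repeat on the lower-dimensional cells. This terminates after finitely many rounds.

*Lipschitz curves.* Put $H(r)=c(r)-\int_0^r\langle v,\dot x\rangle$. Each $\varphi$ is locally the restriction of a compactly supported $C^1$ function $\tilde\varphi$ on $\mathbb R^D$. Thus, apart from a countable set, $[0,1]$ is covered by countably many sets $E$ on which $x(r)$ lies in one such neighborhood in one cell $N$ and $c(r)=\tilde\varphi(x(r))$.

At a non-isolated point of $E$ where $x$ is differentiable, $\dot x$ is tangent to $N$. By (12), $H$ agrees on $E$ with a Lipschitz function whose derivative vanishes almost everywhere on $E$. Hence $H(E)$ has measure zero, and so does the whole range of $H$.

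Suppose $H(0)<y<H(1)$, and let $r=\sup\{r':H(r')\le y\}$. Since $H$ has no upward jumps, $H(r)\le y$. Then $r<1$ and $H(r)\ge H(r+)\ge y$. The range of $H$ would therefore contain $(H(0),H(1))$, which is impossible. Thus $H(1)\le H(0)$. □

## C SUFFICIENCY

### C.1 Induction over fast blocks

Write $F(s)=f(u(s))$. Its jumps tend to zero by Lemma 1. Call a window sequence *frozen outside $S$* if $\rho_i=0$ for every $i\notin S$. By Lemma 2, this property passes to subwindows. It also implies that, along a subsequence, $\pi_Su$ converges uniformly on $I_n$ to a point.

**Lemma 4** (Descent on every scale). *For every $S\subseteq\{1,\dots,m\}$, the following hold.*

*(i) If $(I_n)$ is frozen outside $S$, then $\limsup_n[F(e_n)-F(b_n)]\le0$.*

*(ii) Suppose $(I_n)$ is frozen outside $S$, has fast set $S$, and satisfies $(\pi_Su,F)\to(x_*,c_*)$ uniformly on $I_n$. Then every limit point of $|I_n|^{-1}\int_{I_n}g(u(s))\,ds$ lies in $D_S(x_*,c_*)$.*

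*(iii) Suppose $(I_n)$ has fast set $S$. Along a subsequence, $\pi_S\hat u_n\to x$ uniformly, $f(\hat u_n)\to c$ pointwise, and $g(\hat u_n)\to v$ weakly in $L^2[0,1]$. The limits satisfy $v(r)\in D_S(x(r),c(r))$ almost everywhere and*

$$
c(1)-c(0)\le-\sum_{i\notin S}\rho_i\int_0^1\|v^i\|^2\,dr. \tag{13}
$$

*Proof.* For $S=\emptyset$, parts (i) and (ii) follow from continuity of $f$ and $g$. The following two steps then complete an induction on $|S|$.

**Step 1: (i) and (ii) for $S$ imply (iii) for $S$.** Pass to a subsequence on which $\hat u_n(0)$ converges and $g(\hat u_n)\to v$ weakly. By (9), $\pi_S\hat u_n$ converges uniformly to a Lipschitz curve $x$, with $\dot x^i=-\rho_iv^i$ for $i\notin S$.

Put $c_n=f(\hat u_n)$. Subwindows whose relative length tends to zero are frozen outside $S$. By (i), for every $\varepsilon>0$ there is therefore an $h>0$ such that, for all large $n$,

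$$
c_n(r')\le c_n(r)+\varepsilon\qquad\text{whenever }0\le r'-r\le h. \tag{14}
$$

Take a subsequence converging at all rationals. Its limit satisfies (14), so it has left and right limits along rationals at every interior point. These agree outside a countable set. Call $r\in(0,1)$ *regular* if they agree, and call their common value $c(r)$. Comparing with rationals on both sides in (14) shows that

$$
c_n(r_n)\to c(r)\qquad\text{whenever }r_n\to r\text{ and }r\text{ is regular}. \tag{15}
$$

A further subsequence converges at the countably many remaining points. The pointwise limit $c$ inherits (14). It therefore has one-sided limits and no upward jumps.

Fix a regular $r$. Choose $n_k\to\infty$ so fast that two conditions hold. First, the averages of $g(\hat u_{n_k})$ and $v$ over $[r,r+1/k]$ differ by at most $1/k$. Second, $|I_{n_k}|/Y_i(e_{n_k})\ge k^2$ for all $i\in S$. The corresponding subwindows have fast set $S$ and are frozen outside $S$. By (15) and (ii), every limit point of $k\int_r^{r+1/k}v$ lies in $D_S(x(r),c(r))$.

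This set is thus nonempty at every regular point, and it contains $v(r)$ at every regular Lebesgue point. Lemma 3 gives (13).

**Step 2: (iii) for all $R\subsetneq S$ implies (i) and (ii) for $S\ne\emptyset$.** Let $\bar Y(s)=\max_{i\in S}Y_i(s)$. Call $J(e)=[e-\bar Y(e),e]$ a *tile*. Suppose $(I_n)$ is frozen outside $S$, with $\pi_Su\to x_*$.

Consider tiles $J_n\subset I_n$ across which $F$ changes by at least $-o(1)$. Along a subsequence, all blocks in $S$ have speed at least one, and some block has speed exactly one. The fast set $R$ of these tiles is therefore a proper subset of $S$. Apply (iii) for $R$. The left side of (13) is nonnegative, so $v^i=0$ almost everywhere for $i\in S\setminus R$. The blocks of $v$ in $R$ vanish because $v\in D_R$. By (10), the limits along the tiles satisfy

$$
v(r)\in D_S(x_*,c(r))\quad\text{for almost every }r. \tag{16}
$$

*Proof of (i).* Suppose that along a subsequence $\lim F(b_n)<\lim F(e_n)$. By Lemma 3, there are $y_0<y_1$ strictly between these limits such that $D_S(x_*,c)=\emptyset$ for all $c\in[y_0,y_1]$. Shorten $I_n$ so that it ends when $F$ first reaches $y_1$ and begins when $F$ last rises above $y_0$ before then. Since the jumps vanish,

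$$
F(b_n)\to y_0,\qquad F(e_n)\to y_1,\qquad y_0\le F\le y_1+o(1)\ \text{ on }I_n.
$$

If $|I_n|\le\bar Y(e_n)$ infinitely often, a subsequence has fast set $R\subsetneq S$, and (13) gives $y_1\le y_0$. Otherwise $J(e_n)\subset I_n$ eventually, and $F$ changes by at least $-o(1)$ across this tile. Then (16) holds with $c(r)\in[y_0,y_1]$. Both cases are contradictions.

*Proof of (ii).* Fill $I_n$ with consecutive tiles, working backward from $e_n$. The uncovered part has length at most $\bar Y(e_n)=o(|I_n|)$. For any choice of one tile from each $I_n$, (16) applies with $c\equiv c_*$. Since $D_S(x_*,c_*)$ is closed and convex, it contains every limit point of the tile averages of $g$. The choice of tiles was arbitrary, so the distances of these averages to this set tend to zero uniformly. Convexity gives the same conclusion for the average over $I_n$. □

### C.2 Proof of sufficiency in Theorem 1

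Every window sequence is frozen outside $S=\{1,\dots,m\}$. Choose $b_n$ along $\liminf F$ and $e_n>b_n$ along $\limsup F$. Lemma 4(i) shows that $F$ converges.

It remains to find one critical limit point. The scale-invariant extension of $f$ has Hessian bounded by some $L$ on the set where all block norms are at least one. Tangent steps from $\mathcal M$ stay in this set, so

$$
f(u_{t+1})\le f(u_t)-\sum_i\Phi_{i,t}\langle g^i(u_t),\bar g_t^i\rangle+\frac L2\sum_i\Phi_{i,t}^2U_{i,t}.
$$

Let $W_t=\sum_{j<t}\sum_i\Phi_{i,j}\|g^i(u_j)\|^2$. The accumulated inner products equal $W_t$ plus a martingale with predictable variation at most $CW_t$. Since $\Phi_{i,t}^2U_{i,t}\to0$, (2) and Lemma 2 give

$$
\sum_{j<t}\Phi_{i,j}^2U_{i,j}\le O(1)+2\log Y_{i,t}=O(\log s_t).
$$

As $f$ is bounded, (M3) yields $W_t=O(\log s_t)$ almost surely.

If $\|g(u_t)\|\ge\varepsilon>0$ for all large $t$, then

$$
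W_t\ge\varepsilon^2\int_0^{s_t}\frac{ds}{\max_iY_i(s)}-O(1).
$$

Because $Y_i(s)=o(s)$, this would force $W_t/\log s_t\to\infty$. Hence a subsequence of $u_t$ converges to a critical point, and $\lim f(u_t)$ is a critical value. □

### C.3 Proof of sufficiency in Theorem 2

The ratios $Y_{i,t}/Y_{j,t}$ are almost surely bounded. This is trivial for $m=1$. For $Q\in\ell^2\setminus\ell^1$, Lemma 1 applies with $p=2$, and $\mathbb E\sum_t\Phi_{i,t}^2U_{i,t}\le C\sum_tQ_t^2<\infty$ makes every $Y_{i,t}$ bounded.

Every fast set is therefore empty or full. Lemma 4(iii) for the empty set needs no tameness. It follows from (9) and the ordinary chain rule, with $c=f(x)$ and $v=g(x)$.

Now run Step 2 with $S=\{1,\dots,m\}$. Only $R=\emptyset$ occurs, so the argument for (16) shows that $x(r)$ is a critical point with value $c(r)$. The proof of (i) then needs only an interval $[y_0,y_1]$ free of critical values. Sard's theorem supplies one, because the critical values form a compact null set. Thus $F$ converges.

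Finally, suppose $e_n\to\infty$ and $u(e_n)\to u_\infty$. The tiles $J(e_n)$ form a window sequence by Lemma 2, and the change of $F$ across them tends to zero. Their limit curve therefore consists of critical points. Its endpoint is $u_\infty$, so $g(u_\infty)=0$. □

## D NECESSITY WITH ONE ACTIVE BLOCK

Each example uses one circle, and any further blocks have zero gradient. In the angle coordinate, (2) becomes

$$
x_{t+1}=x_t-\arctan(\Phi_t\bar g_t),\qquad Y_{t+1}=Y_t\sec^2\theta_t,\qquad \theta_t=|x_{t+1}-x_t|.
$$

In each case the gradient does not tend to zero and the loss does not converge to a critical value. Together, the examples prove that $Q\in\ell^p\setminus\ell^1$ is necessary in Theorems 1 and 2.

### D.1 Summable forcing

Take $f(x)=\cos x$, exact gradients, $x_0=\pi/2$, and $Y_0=\sum_tQ_t$. The total movement is at most $\sum_t\Phi_t\le1$. The orbit stays away from both critical points, which are the global extrema. □

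### D.2 Unbounded forcing

Take $f(x)=\frac13\cos3x$, exact gradients, and any $Y_0$. Lift the orbit to $\mathbb R$, so that

$$
x_{t+1}=x_t+\arctan(\Phi_t\sin3x_t).
$$

Both $x_t$ and $Y_t$ depend continuously on $\xi=x_0$. A *stage* consists of a time $s$, a peak $P\in\frac{2\pi}3\mathbb Z$, and an interval $[\xi_0,\xi_1]$ of positive length such that

$$
x_s(\xi_0)=P,\qquad P<x_s(\xi)\le P+\pi/12\quad\text{for }\xi\in(\xi_0,\xi_1].
$$

The first stage is $s=0$, $P=0$, and $[0,\pi/12]$. We construct the next stage from any given one.

An orbit increases strictly while it lies in $(P,P+\pi/4]$. If it lies there from time $s$ to time $t$, then

$$
Y_t/Y_s=\prod_{s\le j<t}\sec^2\theta_j\le\sec^2\Big(\sum_{s\le j<t}\theta_j\Big)\le2. \tag{17}
$$

The orbit of $\xi_1$ must exceed $P+\pi/4$ at some time $t_1>s$. Otherwise $\sin3x_j$ would be bounded below, and (17) would make $\Phi_j$ unbounded, producing a step longer than $\pi/4$.

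Choose $t\ge t_1$ with $Q_t\ge12\max_{[\xi_0,\xi_1]}Y_s$. Let $\xi'$ be the least point of $[\xi_0,\xi_1]$ with $\max_{s\le j\le t}x_j(\xi')=P+\pi/4$. For $\xi\in(\xi_0,\xi']$, the orbit increases within $(P,P+\pi/4]$ during $[s,t]$. Hence $x_t(\xi')=P+\pi/4$, and $\Phi_t(\xi')\ge6$ by (17). Since $6/\sqrt2>\tan(5\pi/12)$,

$$
x_{t+1}(\xi')>P+2\pi/3,\qquad x_{t+1}(\xi_0)=P.
$$

Let $\xi''$ be the largest point of $[\xi_0,\xi']$ where $x_{t+1}=P+2\pi/3$. Every step is shorter than $\pi/2$, so on $[\xi'',\xi']$ we have

$$
P+\pi/6<x_t\le P+\pi/4,\qquad P+2\pi/3\le x_{t+1}\le P+3\pi/4.
$$

Thus the time $t+1$, the peak $P+2\pi/3$, and the interval $[\xi'',\xi']$ form a new stage. On this interval, $|f'(x_t)|\ge1/\sqrt2$, $f(x_t)\le0$, and $f(x_{t+1})>1/5$. A point in the intersection of the nested intervals satisfies these inequalities infinitely often. □

### D.3 Bounded forcing outside $\ell^p$

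Here $p<\infty$. Take $f(x)=\cos x$ and $Y_0=2\bar Q$, so that $\Phi_t\le1/2$. Let $\bar g_t=f'(x_t)+\zeta_t$. Conditionally on the past, $\zeta_t$ equals each of $\pm1/\Phi_t$ with probability $\Phi_t^p/2$, and is zero otherwise. Then $\mathbb E_t|\zeta_t|^p=1$, so (3) holds.

Suppose only finitely many shocks occur. After the last one, $\theta_t\le|f'(x_t)|/2$, and each step lowers $f$ by at least $\theta_t|f'(x_t)|-\theta_t^2/2\ge\theta_t^2$. Hence $\sum\theta_t^2<\infty$ and $Y_t$ is bounded. But then $\sum\Phi_t^p=\infty$, so by (M1) this event has probability zero.

At each shock, $\theta_t\in[\arctan\frac12,\arctan\frac32]$. Infinitely many such turns prevent the orbit from approaching the set $\pi\mathbb Z$ of global extrema. □

## E NECESSITY OF SQUARE-SUMMABILITY FOR TWO BLOCKS

Let $Q\in\ell^\infty\setminus\ell^2$. Since (2) depends on the schedule only through $Q$, we may take $\eta_t=Q_t$ and $\lambda_t=0$. Then $Y_{i,t}=\|w_t^i\|^2$. Constants below do not depend on the parameters $k_0$ and $\epsilon_k$, and $k_0$ will be large.

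### E.1 Construction

**First block.** Write $w^1=(w',\omega)\in\mathbb R^2\times\mathbb R$. Let $z=\omega/\|w^1\|$, and let $\gamma$ be the polar angle of $w'$. Fix a smooth function $\kappa(z)$ equal to one on $[-\frac12,\frac12]$ and zero near $\pm1$. The four equally likely sample losses are

$$
f\pm\kappa(z)\cos\gamma,\qquad f\pm\kappa(z)\sin\gamma.
$$

**Second block.** Use Mercator coordinates $(\vartheta,y)$, with metric $\operatorname{sech}^2y\,(d\vartheta^2+dy^2)$. Consider the spiral strip where $0<y<\frac12$ and $\vartheta-1/y$ is congruent modulo $2\pi$ to a number $\psi\in(-2,2)$. On this strip set

$$
\sigma=\psi+1/y-y^3/3.
$$

The coordinate gradients of $\psi$ and $\sigma$ are $(1,y^{-2})$ and $(1,-y^2)$. Hence $\nabla\psi\perp\nabla\sigma$ and $1\le\|\nabla\sigma\|\le\sqrt2$. The Hessian of $\sigma$ is bounded. For large $\sigma$, the Hessian of $\psi$ is $O(\sigma^3)$ and the strip has width of order $\sigma^{-2}$.

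Define *crossings* $K_k=[2\pi k-1,2\pi k+1]$ and *plateaus* $P_k=[2\pi k-4,2\pi k-2]$. Let $h:\mathbb R\to[0,1]$ be smooth, $2\pi$-periodic, supported on the crossings, and equal to one on $[-\frac12,\frac12]$. Since $\sigma\equiv\vartheta-y^3/3\pmod{2\pi}$, the function $h(\sigma)$ extends to a smooth function $\hat h$ on the sphere.

Let $\Sigma_N=\sum_{t<N}Q_t^2$. For $k\ge1$, choose $N_k$ with $\Sigma_{N_k}\ge2e^{32k}$, and set $\epsilon_k=1/(6N_k)$. Take a smooth $b:\mathbb R\to[0,1]$ supported in $(-5,-1)$ and equal to one on $[-4,-2]$. Define

$$
q(\sigma)=e^{-\sigma}\Big(1-\sum_{k\ge1}(1-\epsilon_k)b(\sigma-2\pi k)\Big),\qquad f=z\hat h+\chi\int_\sigma^\infty q.
$$

Here $\chi$ is a product of smooth cutoffs in $\psi$ and $y$. It equals one when $|\psi|\le\frac32$ and $y\le\frac14$, and vanishes when $|\psi|\ge\frac74$ or $y\ge\frac13$. The second term of $f$ is extended by zero outside the strip. Each of its derivatives is bounded by a polynomial in $1/y$ times $e^{-1/y}$, so $f\in C^\infty$.

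We have $0<q\le e^{-\sigma}$ everywhere, $q\le\epsilon_k$ on $P_k$, and $q\ge e^{-7k}$ on $K_k$ for $k\ge2$. Start from

$$
\omega_0=0,\qquad\|w_0^1\|=2,\qquad\psi_0=0,\qquad\sigma_0=2\pi k_0-4,\qquad Y_{2,0}=\bar Q.
$$

### E.2 Growth of the first norm

Let $V_t=\sin^2\gamma_t$ when a cosine sample is drawn, and $V_t=\cos^2\gamma_t$ otherwise. At a pole set $V_t=1/2$. Then $V_t\in[0,1]$ and $\mathbb E_tV_t=1/2$. Chebyshev's inequality gives

$$
\Pr\Big(\sum_{t<N}Q_t^2V_t<\Sigma_N/4\Big)\le4\bar Q^2/\Sigma_N.
$$

For large $k_0$, with probability at least $1-\delta$, this occurs for no $N=N_k$ with $k\ge k_0$. We work on that event.

While $|\omega_t|\le1$, we have $|z_t|\le1/2$. In the first block, the gradient of $f$ then points along a meridian and the noise along a parallel. Thus $U_{1,t}\ge V_t$ and $Y_{1,t+1}^2\ge Y_{1,t}^2+2Q_t^2V_t$. As long as $|\omega|\le1$ has held,

$$
\|w_t^1\|\ge e^{8k}\qquad\text{for }t\ge N_k,\ k\ge k_0. \tag{18}
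$$

### E.3 Repeated crossings

We prove by induction on $t$ that $\sigma_t$ is increasing and

$$
|\psi_t|\le1,\qquad Y_{2,t}\le2\bar Q,\qquad|\omega_t|\le1,\qquad|z_th'(\sigma_t)|\le q(\sigma_t)/2. \tag{19}
$$

These hold initially. Assume they hold through time $t$. For $j\le t$, the second block has gradient $(z_jh'-q)\nabla\sigma$ and step coefficient $\Phi_{2,j}\le1$. It moves along a great circle in direction $\nabla\sigma$, through an angle

$$
\theta_j\in\big[\tfrac13\Phi_{2,j}q(\sigma_j),\,3\Phi_{2,j}q(\sigma_j)\big].
$$

This angle is at most $3e^{-\sigma_j}$, far below the width of the strip. Write $\Delta$ for a one-step increment. Taylor's theorem and orthogonality give $\theta_j/2\le\Delta\sigma_j\le2\theta_j$ and $|\Delta\psi_j|\le C\sigma_j^3\theta_j^2$. Therefore

$$
\frac{Q_jq(\sigma_j)}{12\bar Q}\le\Delta\sigma_j\le6q(\sigma_j)\le\frac12,\qquad |\Delta\psi_j|+\Delta\log Y_{2,j}\le C\sigma_j^3e^{-\sigma_j}\Delta\sigma_j. \tag{20}
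$$

The last bound sums to at most $C\int_{\sigma_0}^\infty\sigma^3e^{-\sigma}d\sigma$. For large $k_0$, this proves the first two claims of (19) at time $t+1$.

On $P_k$, each step advances $\sigma$ by at most $1/N_k$. The crossing $K_k$ therefore cannot be reached before time $N_k$, and (18) applies there. The coordinate $\omega$ changes only on crossings, and then by at most $Q_j/\|w_j^1\|$. By (20), the sum of $Q_j$ over the steps spent in $K_k$ is at most $Ce^{7k}$. Hence

$$
|\omega_{t+1}|\le C\sum_{k\ge k_0}e^{7k}e^{-8k}\le1.
$$

Finally, if $\sigma_{t+1}\in K_k$, then $|z_{t+1}h'(\sigma_{t+1})|\le Ce^{-8k}\le q(\sigma_{t+1})/2$. Outside the crossings $h'=0$. This completes the induction.

Since $q$ is positive and $\sum Q_t=\infty$, (20) implies $\sigma_t\to\infty$. The orbit therefore visits $[2\pi k-\frac12,2\pi k+\frac12]$ for every $k\ge k_0$. At these visits $\|g^1(u_t)\|=\sqrt{1-z_t^2}\to1$. This completes the proof of Theorem 2. □

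## F PROOF OF THEOREM 3

Let $x_t$ be the angle from $u_*$. Then $f(x)=2(1-\cos x)$ and

$$
x_{t+1}=x_t-\arctan(\Phi_tk_t\sin x_t).
$$

For a fixed finite sample sequence, the lifted $x_t$ is analytic in $x_0$ and satisfies $x_t(x_0+2\pi)=x_t(x_0)+2\pi$. It is therefore nonconstant, and only countably many $x_0$ can ever reach $\pi\mathbb Z$. Exclude these, and from now on take $x_t\in(-\pi,\pi]$.

**Two moment bounds.** Call time $t$ *calm* if $|x_t|\le\varepsilon$ and $\Phi_t|x_t|\le\varepsilon$, where $\varepsilon$ is a small absolute constant. At a calm time, $|x_{t+1}|\le4\varepsilon$ and

$$
x_{t+1}=\big(1-\Phi_tk_t(1+O(\varepsilon^2))\big)x_t.
$$

We have $\mathbb E|1-\Phi k|=\max(1-2\Phi,\Phi)$ for $\Phi\le1$, and $\mathbb E(1-\Phi k)^2=1-4\Phi+5\Phi^2$ for all $\Phi$. For small $\varepsilon$, calm times therefore satisfy

$$
\begin{aligned}
\mathbb E_t|x_{t+1}|&\le|x_t|-\Phi_t|x_t|/20&&\text{if }\Phi_t\le0.95,\\
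\mathbb E_tx_{t+1}^2&\ge x_t^2+\Phi_t^2x_t^2/4&&\text{if }\Phi_t\ge0.85.
\end{aligned} \tag{21}
$$

**The process cannot stay calm.** Fix $t_0$ beyond which $Q$ is nondecreasing, and stop at the first time $t\ge t_0$ that is not calm. Divide the intervening times into alternating phases. A low phase lasts until $\Phi_t>0.95$, and a high phase lasts until $\Phi_t<0.85$. By (21) and optional stopping, conditionally on the start of a phase,

$$
\mathbb E\sum_{\text{low phase}}\Phi_t|x_t|\le20\varepsilon,\qquad\mathbb E\sum_{\text{high phase}}\Phi_t^2x_t^2\le64\varepsilon^2. \tag{22}
$$

Since $\log\Phi_{t+1}\ge\log\Phi_t-9\Phi_t^2x_t^2$, completing a high phase requires $9\sum\Phi_t^2x_t^2\ge\log(19/17)$. For small $\varepsilon$, Markov's inequality bounds the conditional probability of this by $1/2$. Almost surely there are only finitely many phases.

On the event that every $t\ge t_0$ is calm, (22) now gives $\sum\Phi_t^2x_t^2<\infty$. Then $Y_t$ is bounded and $\Phi_t\to\infty$, so eventually $|x_{t+1}|\ge2|x_t|$. This is impossible, because $0<|x_t|\le\varepsilon$. Taking a union over $t_0$, almost surely infinitely many times are not calm.

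**Conclusion.** Suppose $|\sin x_t|\le\varepsilon/10$ for all large $t$. Steps are shorter than $\pi/2$, so the orbit eventually stays near $u_*$ or near $-u_*$.

Near $u_*$, we have $|x_t|\le\varepsilon/5$. The turning angle is then at most $2\varepsilon/5$, so $\Phi_t|x_t|\le\frac\pi2\tan(2\varepsilon/5)\le\varepsilon$. All large times would be calm, an event of probability zero.

Near $-u_*$, the orbit moves monotonically away from that point, so $|\sin x_t|$ is bounded below. Its total rotation is finite, so $Y_t$ is bounded and $\Phi_t\to\infty$. The turning angle then tends to $\pi/2$, a contradiction.

Thus $\limsup_t|f'(x_t)|\ge\varepsilon/5=:\varepsilon_0$ almost surely. The only critical values of $f$ are its minimum and maximum, and convergence to either would force $f'(x_t)\to0$. □
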